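# Approximating the Whole Pareto Front from Subgradient Directions Alone: A Nearly Optimal Method for Lipschitz Quasiconvex Objectives with Bounded Sublevel Sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a subgradient projection method that approximates the whole Pareto front of $m$ quasiconvex functions over a compact convex set using only unit normals to their sublevel sets. It receives no function values, comparisons or subgradient lengths. The objectives are assumed Lipschitz with bounded sublevel sets, and normals may be requested outside the feasible set. Up to logarithmic factors, and independently of the dimension, accuracy $\varepsilon$ costs $O(\varepsilon^{-m})$ queries for strongly quasiconvex objectives and $O(\varepsilon^{-m-1})$ queries in general. In the first case the output is within Hausdorff distance $O(\sqrt\varepsilon)$ of the efficient set. Both exponents are optimal for deterministic methods in high dimension, even for methods that also receive exact function values.

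**KEYWORDS**

Multiobjective optimization; Subgradient methods; Strong quasiconvexity; Oracle complexity; Revealed preference.

## 1. Introduction

Given a nonempty compact convex set $K\subseteq\mathbb R^n$ and quasiconvex functions $f_1,\dots,f_m$, with $m,n\ge2$, we consider the problem

$$\min_{x\in K}F(x):=(f_1(x),\dots,f_m(x)).\tag{MOP}$$

Vectors are ordered componentwise. A point $x\in K$ is *efficient* if no $y\in K$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. We write $E(F,K)$ for the set of efficient points. A finite set $S\subseteq K$ is an *$\varepsilon$-efficient cover* if:

(i) for every $y\in K$ there is $s\in S$ with $f_i(s)\le f_i(y)+\varepsilon$ for all $i$;

(ii) there are no $s\in S$ and $y\in K$ with $f_i(y)<f_i(s)-\varepsilon$ for all $i$.

Such a set represents every attainable trade-off and contains only nearly optimal points.

Subgradient methods for quasiconvex multiobjective problems were studied in [3,22] and, for strongly quasiconvex objectives, by Lara, Marcavillaca and Thang [12]. The iteration in [12] combines subgradients and never evaluates $F$. It produces one efficient point, under an assumption ensuring that some point is at least as good as all the iterates in every objective. Methods for the whole front rely on function values instead. They impose thresholds on the objectives [6,15] or work in the outcome space [20]. Weighted sums are no substitute, because they destroy quasiconvexity and can miss efficient points.

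This raises the question of how much of (MOP) can be solved by subgradients alone, and at what cost. We study its strictest form, in which only the *direction* of a subgradient is known. This is the first-order information that survives increasing transformations of the objectives. In economic terms, it consists of marginal rates of substitution. Planning and bargaining procedures use such information to reach individual efficient or stationary points [2,4,5], but we know of no complexity bound for recovering the whole front from it.

We prove that directions suffice at essentially no extra cost. Suppose that, up to a level slightly above their maximum on $K$, the objectives are $L$-Lipschitz and have sublevel sets of diameter at most $D$. Suppose also that directions are available on all of $\mathbb R^n$. Let $\gamma\ge0$ be a modulus of strong quasiconvexity on $K$. For fixed $m$, and up to logarithmic factors, our method finds an $\varepsilon$-efficient cover with

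$$\Big(\frac{LD}{\varepsilon}\Big)^{m-1}\left(\frac{LD}{\varepsilon}+\min\Big\{\frac{L^2D^2}{\varepsilon^2},\frac{L^2}{\gamma\varepsilon}\Big\}\right)$$

queries (Theorem 3.5). No assumption is made on the iterates. For small $\gamma D/L$ and $\varepsilon/(LD)$ and large $n$, we prove a matching lower bound for deterministic methods that may also use function values (Theorem 3.6).

Several ingredients are classical. We use a grid of thresholds [6,15] and Polyak's rule of stepping along a subgradient of a violated constraint [17], with estimates familiar from the scalar quasiconvex case [9,10]. Following a level curve by a polygon of tangents goes back to Samuelson [18]; see [21] for numerical schemes and [13] for the recoverability of Lipschitzian preferences. The reverse passage, from comparisons to directions, is studied in [19].

The difficulty is that a single comparison can require order $1/\varepsilon$ directions, which is as many as a complete subgradient run in the strongly quasiconvex case. Two new results remove this loss. Up to logarithmic factors, Proposition 3.1 compares two points at a cost proportional to their *distance*, whatever the shape of the sublevel sets. Proposition 3.2 then finds violated constraints along a whole trajectory at a cost proportional to its *length*, with only logarithmic accumulation of errors.

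Section 2 fixes the notation and the oracle. Section 3 contains the method, its analysis and the lower bound. Section 4 gives two applications, and Section 5 lists some remaining questions.

## 2. Preliminaries and Basic Definitions

We use the Euclidean inner product and norm, and $P_K$ denotes the projection onto $K$. In Sections 2–4, the constants hidden in $O(\cdot)$ are absolute. We set $1/0:=+\infty$.

A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *quasiconvex* if its sublevel sets are convex. It is *strongly quasiconvex* on a convex set $C$ with modulus $\gamma$ (see [16]) if

$$f(ty+(1-t)x)\le\max\{f(x),f(y)\}-t(1-t)\frac\gamma2\|x-y\|^2\qquad\forall\,x,y\in C,\ t\in[0,1].\tag{2.1}$$

We allow $\gamma=0$, which is plain quasiconvexity on $C$. Finite maxima preserve (2.1).

**Definition 2.1.** A *direction oracle* for $f$ is a map $u$ from $\mathbb R^n$ to the unit sphere such that

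$$f(y)<f(x)\ \Longrightarrow\ \langle u(x),y-x\rangle\le0.$$

A *query* is one evaluation of one such map.

By separation, every quasiconvex function has a direction oracle. For instance, one may normalize a nonzero strong subgradient taken relative to a closed convex neighborhood of $x$ on which $f$ is finite, lower semicontinuous and strongly quasiconvex [8, Proposition 40]. Our upper bounds hold for every choice of oracle.

The following inequalities are standard.

**Lemma 2.2.** *Let $f:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz, with direction oracle $u$. Then*

$$f(x)-f(y)\le L\max\{0,\langle u(x),x-y\rangle\}\qquad\forall\,x,y\in\mathbb R^n.\tag{2.2}$$

*If (2.1) holds on $K$, and $x,y\in K$ satisfy $f(y)<f(x)$, then also*

$$\langle u(x),x-y\rangle\ge\frac{\gamma}{2L}\|x-y\|^2.\tag{2.3}$$

*Proof.* We may assume $f(y)<f(x)$. For $0\le t<(f(x)-f(y))/L$ we have $f(y+tu(x))<f(x)$, so $t\le\langle u(x),x-y\rangle$. This proves (2.2). Applying (2.2) to $x$ and $x+t(y-x)$ and using (2.1) gives

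$$t(1-t)\frac\gamma2\|x-y\|^2\le Lt\langle u(x),x-y\rangle.$$

Divide by $t$ and let $t\downarrow0$. □

## 3. A Subgradient Method without Function Values

Fix $\varepsilon>0$. We make the following assumptions for each $i=1,\dots,m$.

**(A1)** The function $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is quasiconvex, bounded above on $K$, and strongly quasiconvex on $K$ with modulus $\gamma\ge0$. A direction oracle $u_i$ is available.

**(A2)** With $\tau_i:=\sup_Kf_i+\varepsilon$, the set $\{f_i<\tau_i\}$ has diameter at most $D$, and $\min\{f_i,\tau_i\}$ is $L$-Lipschitz on $\mathbb R^n$.

The method knows $K,L,D,\gamma$ and $\varepsilon$, but not $\tau_i$.

**Remark 1.** (i) Assumption (A2) holds for some $L$ and $D$ whenever $f_i$ is locally Lipschitz and coercive. Coercivity is automatic if $f_i$ is strongly quasiconvex on $\mathbb R^n$ with positive modulus [11, Theorem 1].

(ii) Replacing $f_i$ by $\min\{f_i,\tau_i\}$ does not change (MOP), and $u_i$ remains a direction oracle. *We make this replacement in Sections 3.1 and 3.2.* Lemma 2.2 then applies. Moreover, of any two points at distance greater than $D$, at least one has the maximal value $\tau_i$.

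(iii) The set $\{f_i<\tau_i\}$ contains $K$ and an open ball of radius $\varepsilon/L$. Hence $\operatorname{diam}K\le D$ and $LD/\varepsilon\ge2$.

### 3.1. The Algorithm

Set

$$R:=\frac{LD}\varepsilon,\qquad B:=R+\min\Big\{R^2,\frac{L^2}{\gamma\varepsilon}\Big\},\qquad\delta:=\frac\varepsilon3,\qquad\alpha:=\frac\delta L,$$

$$T:=1+\Big\lfloor\min\Big\{9R^2,\frac{12L^2}{\gamma\varepsilon}\ln(3R)\Big\}\Big\rfloor.$$

Let $J$ be the least positive integer such that

$$2^J\ge2J(9R+T)+T+1,\tag{3.1}$$

and put $h:=\alpha/(2J)$. Then $T=O(B\ln R)$, $J=O(\ln R)$ and $2^J=O(B\ln^2R)$.

The method has four layers. The first compares two points for one objective $f=f_i$, with oracle $u=u_i$. It follows the level curve through $x$ in both directions.

---

**Algorithm 1** Comparison of $x$ with $a$, with tolerance $\eta\in\,]0,D]$

**Step 0.** Let $\ell:=\|x-a\|$. Let $N$ be the least integer $N\ge4$ with

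$$N>4(1+4\ell/\eta)\ln(8ND/\eta),\tag{3.2}$$

and put $\sigma:=\eta/(2N)$. Choose, by a fixed rule, a two-dimensional affine plane $\Pi$ containing $x$ and $a$. For each of the two right-angle rotations $\mathcal R$ of $\Pi-a$, build a polygon from $z_0:=x$ by running Steps 1 and 2 for $k=0,\dots,N$. Omit Step 2 when $k=N$.

**Step 1.** If $\langle u(z_k),a-z_k\rangle\ge0$, return BELOW. Otherwise the orthogonal projection of $u(z_k)$ onto $\Pi-a$ is nonzero. Let $v_k$ be its normalization.

**Step 2.** Put $d_k:=\mathcal Rv_k$ and $\chi(s):=s\langle u(z_k+sd_k),d_k\rangle$. If $\chi(2D)<\sigma$, return ABOVE. Otherwise find, by bisection of $[0,2D]$, numbers $s_k'<s_k\le s_k'+\sigma$ with $\chi(s_k')<\sigma\le\chi(s_k)$. Set $z_{k+1}:=z_k+s_kd_k$.

**Step 3.** If both polygons are completed, return ABOVE.

---

Here and below, bisection keeps two endpoints with opposite outcomes of a test. It needs no monotonicity or continuity.

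The second layer is a *monitor* for the constraints $f_i(x)\le f_i(w_i)$, where $w_1,\dots,w_m$ are given *reference points*. For each $i$ it stores a list of *anchors*, which are points with increasing integer labels. Initially the list contains only $w_i$, with label $0$. We denote the newest anchor by $p_i$ and its label by $t_i$. The lists are kept from one call to the next.

A *dyadic block* of length $2^j$ is a set $\{q2^j,\dots,(q+1)2^j-1\}$ with $q\ge0$ an integer. During a call at a point $x$, we use the following notation.

- For an integer $t\ge t_i$, $p_i(t)$ is the point of the segment $[p_i,x]$ at distance $\min\{(t-t_i)h,\|x-p_i\|\}$ from $p_i$.
- $I_{ij}$ is the dyadic block of length $2^j$ containing $t_i$, and $e_{ij}$ is its largest element. Thus $e_{i0}=t_i$.
- $a_{ij}$ is the oldest anchor of objective $i$ whose label lies in $I_{ij}$.

An integer $t$ with $e_{i,j-1}<t\le e_{ij}$ is *accepted* for objective $i$ if

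$$\langle u_i(p_i(t)),p_i(t)-p_i\rangle\le0,$$

or if Algorithm 1, comparing $p_i(t)$ with $a_{ij}$ with tolerance $h$, returns BELOW. Otherwise it is *rejected*. The integer $t_i$ is accepted by convention.

---

**Algorithm 2** One call of the monitor at $x\in K$

**Step 0.** Set $j:=1$.

**Step 1.** If $p_i(e_{i,j-1})=x$ for all $i$, return FEASIBLE.

**Step 2.** Test $e_{ij}$ for each $i$ with $p_i(e_{i,j-1})\ne x$ and $e_{ij}>e_{i,j-1}$. If none is rejected, set $j:=j+1$ and go to Step 1.

**Step 3.** Take an $i$ for which $e_{ij}$ was rejected. By bisection between the accepted integer $e_{i,j-1}$ and $e_{ij}$, find a rejected $t$ such that $t-1$ is accepted. Append the anchor $p_i(t-1)$ with label $t$, and return the index $i$.

---

The dyadic bookkeeping is in the spirit of the logarithmic method for data structures [1]. The third layer is the subgradient iteration.

---

**Algorithm 3** Subgradient projection method with references $w_1,\dots,w_m$

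**Step 0.** Initialize the monitor, take $x^0\in K$ and set $k:=0$.

**Step 1.** Call the monitor at $x^k$. If it returns FEASIBLE, return $x^k$. Otherwise let $i_k$ be the returned index.

**Step 2.** If $k=T$, return FAILURE. Otherwise compute

$$x^{k+1}=P_K\big(x^k-\alpha u_{i_k}(x^k)\big),\tag{3.3}$$

set $k:=k+1$ and go to Step 1.

---

The last layer replaces a grid of numerical thresholds by a grid of reference points.

---

**Algorithm 4** Computation of an $\varepsilon$-efficient cover

**Step 0.** For each $i$, compute $\bar z_i\in K$ with $f_i(\bar z_i)\le\min_Kf_i+2\delta$, as in Lemma 3.3(b). Fix a unit vector $e$, put $Q:=\lfloor3R\rfloor+1$, and define $w_i^q:=\bar z_i+q\alpha e$ for $q=0,\dots,Q$. Set $S:=\emptyset$.

**Step 1.** Process every $(q_1,\dots,q_{m-1})\in\{0,\dots,Q\}^{m-1}$ as follows. Call $q$ *successful* if Algorithm 3 returns a point for the references $w_1^{q_1},\dots,w_{m-1}^{q_{m-1}},w_m^q$. If $Q$ is unsuccessful, discard the tuple. Otherwise find, by bisection, a successful $q$ such that $q=0$ or $q-1$ is unsuccessful. Add the corresponding point to $S$.

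**Step 2.** Return $S$.

---

### 3.2. Convergence Analysis

We begin with the cost of one comparison.

**Proposition 3.1.** *Suppose that (A1) and (A2) hold, and let $\ell=\|x-a\|\le3D$. If Algorithm 1 returns BELOW, then $f(x)\le f(a)$. If it returns ABOVE, then $f(x)\ge f(a)-L\eta$. The number of queries is*

$$O\big((1+\ell/\eta)\ln^2(2D/\eta)\big).$$

*Proof.* We have $N=O((1+\ell/\eta)\ln(2D/\eta))$, and each bisection uses $O(\ln(2D/\eta))$ queries. This gives the count.

Since $\langle u(z_k),d_k\rangle=0$, inequality (2.2) gives $f(z_k)\le f(z_{k+1})$. Since $\chi(s_k')<\sigma$, it also gives $f(z_k+s_k'd_k)\le f(z_k)+L\sigma$, and so $f(z_{k+1})\le f(z_k)+2L\sigma$. Therefore

$$f(x)\le f(z_k)\le f(x)+2kL\sigma\le f(x)+L\eta.\tag{3.4}$$

If the algorithm stops in Step 1, then $f(a)\ge f(z_k)\ge f(x)$ by (2.2).

If it stops in Step 2, then $k<N$, and both $z_k$ and $z_k+2Dd_k$ have value at most $f(x)+L\eta$. One of them has the maximal value, by Remark 1(ii). Hence $f(a)\le f(x)+L\eta$.

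Suppose that it stops in Step 3. By (3.4) and quasiconvexity, it suffices to prove that $a$ lies in the convex hull of the vertices of the two polygons. Assume that it does not. Choose orthonormal coordinates in $\Pi$, with origin $a$, in which every vertex has positive first coordinate. Then every point $z$ of either polygon has a polar angle $\arg z\in\,]-\pi/2,\pi/2[$.

Step 1 did not stop the algorithm, so $\langle v_k,z_k\rangle>0$. We can therefore write

$$v_k=(\cos\varphi_k,\sin\varphi_k),\qquad|\varphi_k-\arg z_k|<\pi/2.$$

In particular $|\varphi_k|<\pi$. Both polygons have the same $v_0$. After reflecting the second axis if necessary, we have $\varphi_0\ge0$. From now on we consider the polygon for which $d_k=(-\sin\varphi_k,\cos\varphi_k)$.

The function $\langle v_k,\cdot\rangle$ is a positive constant on $[z_k,z_{k+1}]$. By continuity, $|\varphi_k-\arg z_{k+1}|<\pi/2$. Thus $\theta_k:=\varphi_{k+1}-\varphi_k$ satisfies $|\theta_k|<\pi$. Moreover,

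$$s_k\sin\theta_k=s_k\langle v_{k+1},d_k\rangle\ge\chi(s_k)\ge\sigma.$$

It follows that $\theta_k\ge\sigma/s_k\ge\theta_*:=\sigma/(2D)$. Consequently $0\le\varphi_0<\dots<\varphi_N<\pi$, and $\varphi_1,\dots,\varphi_{N-1}\in[\theta_*,\pi-\theta_*]$.

Along the $k$th edge the first coordinate decreases by $b_k:=s_k\sin\varphi_k\ge0$. It starts at a value at most $\ell$ and stays positive, so $\sum_kb_k\le\ell$. For $1\le k\le N-2$,

$$\int_{\varphi_k}^{\varphi_{k+1}}\frac{d\varphi}{\sin\varphi}\ge\int_0^{\theta_k}\frac{dt}{\sin\varphi_k+t}=\ln\Big(1+\frac{\theta_k}{\sin\varphi_k}\Big)\ge\ln\Big(1+\frac\sigma{b_k}\Big).$$

The function $b\mapsto\ln(1+\sigma/b)$ is convex and decreasing. Summing and using Jensen's inequality, we obtain

$$(N-2)\ln\Big(1+\frac{(N-2)\sigma}\ell\Big)\le\int_{\theta_*}^{\pi-\theta_*}\frac{d\varphi}{\sin\varphi}=2\ln\cot\frac{\theta_*}2\le2\ln\frac{8ND}\eta.$$

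Now $N-2\ge N/2$, $(N-2)\sigma\ge\eta/4$ and $\ln(1+t)\ge t/(1+t)$. Hence the left side is at least $N/(2(1+4\ell/\eta))$. This contradicts (3.2). □

**Remark 2.** The factor $1/\eta$ cannot be avoided. Suppose that a deterministic procedure compares $x=(-1,0)$ with $a=(1,0)$ and stops after $N$ queries when it is given the directions of the Euclidean norm. Let $\Theta$ consist of $0,\pi,2\pi$ and the polar angles of the nonzero queries.

The integral of $\operatorname{dist}(\cdot,\Theta)$ over each half circle is at least $\pi^2/(4(N+1))$. So there is a $2\pi$-periodic function $\psi$, whose derivative is a multiple of $\operatorname{dist}(\cdot,\Theta)$ on each half circle, with

$$\psi(0)=0,\qquad\psi(\pi)=\frac1{4(N+1)},\qquad|\psi|\le\frac14,\qquad|\psi''|\le\frac18\ \text{ a.e.}$$

The two functions $r(1\pm\psi(\theta))$, in polar coordinates, are convex, coercive and $2$-Lipschitz. Both are consistent with all the answers. The guarantees of Proposition 3.1 can hold for both only if $N+1\ge1/(8\eta)$.

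Comparing every iterate directly with a distant reference is therefore too expensive. The next result shows that the monitor shares this cost among the iterates.

**Proposition 3.2.** *Suppose that (A1) and (A2) hold and that each $w_i$ is within distance $3D$ of every point of $K$. Let the monitor be called at no more than $T+1$ points $x^0,x^1,\dots$ of $K$, with $\|x^{k+1}-x^k\|\le\alpha$, and let no call follow the answer FEASIBLE. Then:*

*(a) if the answer at $x^k$ is FEASIBLE, then $f_i(x^k)\le f_i(w_i)$ for all $i$;*

*(b) if the answer at $x^k$ is an index $i$, then $f_i(x^k)\ge f_i(w_i)-\delta$;*

*(c) all the calls together use $O(m^2B\ln^6R)$ queries.*

*Proof.* We first bound the labels. In Step 3 we have $p_i(t-1)\ne x$. If $t-1=e_{i,j-1}$, this is required in Step 2. Otherwise, $p_i(t-1)=x$ would make the tests for $t-1$ and $t$ identical.

Thus the new anchor is obtained by moving $p_i$ exactly $(t-1-t_i)h$ towards $x$. This has two consequences. First, the distance between two anchors of one objective is at most $h$ times the difference of their labels. Second, the quantity $ht_i+\|x-p_i\|$ increases by exactly $h$ when an anchor is appended.

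This quantity is initially at most $3D$, and it increases by at most $\alpha$ between calls. By (3.1), at the start of every call,

$$ht_i+\|x-p_i\|\le3D+T\alpha+Th\le(2^J-1)h.$$

Hence $I_{iJ}=\{0,\dots,2^J-1\}$ and $p_i(e_{iJ})=x$. So every call terminates, and Steps 2 and 3 are executed only with $j\le J$.

(a): If $t$ is accepted, then (2.2) or Proposition 3.1 shows that $f_i(p_i(t))$ is at most the value of an existing anchor. By induction, all anchors and all accepted points have value at most $f_i(w_i)$. When the answer is FEASIBLE, $x^k$ is an accepted point for every objective.

(b): Suppose that an anchor is appended in Step 3 with parameter $j$. We call $j$ its *rank*, $I_{ij}$ its *block* and $a_{ij}$ its *parent*. Its block contains both its own label and the label of the preceding anchor.

We claim that the parent is either $w_i$ or an anchor of rank greater than $j$. Suppose that it is not the initial anchor $w_i$. It is the oldest anchor with label in $I_{ij}$, so the anchor preceding it has its label outside $I_{ij}$. The parent's block therefore meets $I_{ij}$ without being contained in it. Since intersecting dyadic blocks are nested, the parent's block is strictly larger. This proves the claim.

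In Step 3 the integer $t$ is rejected, so Proposition 3.1 gives

$$f_i(p_i(t))\ge f_i(a_{ij})-Lh.\tag{3.5}$$

The new anchor is within distance $h$ of $p_i(t)$. Its value is therefore at least that of its parent minus $2Lh$. By the claim, the chain of parents leads from $a_{ij}$ to $w_i$ in at most $J-j$ steps. Together with (3.5), this yields

$$f_i(p_i(t))\ge f_i(w_i)-2LhJ=f_i(w_i)-\delta.$$

Rejection also means that $\langle u_i(p_i(t)),p_i(t)-p_i\rangle>0$. The vector $x^k-p_i(t)$ is a nonnegative multiple of $p_i(t)-p_i$. Hence (2.2) gives $f_i(x^k)\ge f_i(p_i(t))$, and (b) follows.

(c): All anchors and tested points of objective $i$ lie in $\operatorname{conv}(K\cup\{w_i\})$, which has diameter at most $3D$. A test with parameter $j$ compares two points at distance at most $2^jh$. By Proposition 3.1 it costs $O(2^j\ln^2R)$ queries. So a call ending in Step 3 with parameter $j$ costs $O((m+J)2^j\ln^2R)$ queries, including the tests for all the other objectives.

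Charge this call to the pair $(i,I_{ij})$, where $i$ is the returned index. The call moves the label $t_i$ from the left half of $I_{ij}$ to its right half. Labels only increase, so each pair is charged at most once. The lengths of the dyadic blocks of length at least $2$ in $\{0,\dots,2^J-1\}$ add up to $J2^J$. A final call returning FEASIBLE costs $O(m2^J\ln^2R)$. The total is thus

$$O\big(m(m+J)J2^J\ln^2R\big)=O(m^2B\ln^6R).\qquad\square$$

We next record the estimate for the subgradient steps.

**Lemma 3.3.** *Suppose that (A1) and (A2) hold.*

*(a) Let $x^0,y\in K$, let $i_0,\dots,i_T$ be any indices, and define $x^1,\dots,x^T$ by (3.3). Then $f_{i_k}(x^k)<f_{i_k}(y)+\delta$ for some $k\le T$.*

*(b) A point $\bar z_i\in K$ with $f_i(\bar z_i)\le\min_Kf_i+2\delta$ can be found with $O(T\ln R)$ queries.*

*Proof.* (a): Suppose not. Put $r_k:=\|x^k-y\|$ and $g_k:=\langle u_{i_k}(x^k),x^k-y\rangle$. By Lemma 2.2, $g_k\ge\max\{\alpha,\gamma r_k^2/(2L)\}$ for all $k\le T$. Since $P_K$ is nonexpansive,

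$$r_{k+1}^2\le r_k^2-2\alpha g_k+\alpha^2\le r_k^2-\alpha g_k.$$

As $r_T\ge g_T\ge\alpha$, we obtain

$$\alpha^2\le r_T^2\le\min\big\{D^2-T\alpha^2,\ D^2e^{-T\gamma\alpha/(2L)}\big\}.$$

Since $D/\alpha=3R$, this contradicts the definition of $T$.

(b): Run (3.3) with $i_k=i$ for all $k$. By (a), some iterate has value below $\min_Kf_i+\delta$. It remains to find an almost equally good point without knowing which iterate this is.

Consider a segment $[a,b]\subseteq K$ with midpoint $c$. If $\langle u_i(c),b-a\rangle\ge0$, then (2.2) shows that $[a,c]$ contains a minimizer of $f_i$ on $[a,b]$. Otherwise $[c,b]$ contains one. Hence $O(\ln R)$ halvings give a point of $[a,b]$ with value at most $\min\{f_i(a),f_i(b)\}+\delta/T$. Start with $x^0$ and combine the current point in this way with $x^1,\dots,x^T$ in turn. The total additional error is at most $\delta$. □

The last two results settle the problem with prescribed references. Its cost is polynomial in $m$.

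**Proposition 3.4.** *Suppose that (A1) and (A2) hold and that each $w_i$ is within distance $3D$ of every point of $K$. Then Algorithm 3 uses $O(m^2B\ln^6R)$ queries, and any returned point $x\in K$ satisfies $f_i(x)\le f_i(w_i)$ for all $i$. A point is returned whenever some $y\in K$ satisfies $f_i(y)\le f_i(w_i)-2\delta$ for all $i$.*

*Proof.* The first two assertions follow from Proposition 3.2(c) and (a). If such a $y$ exists and the algorithm fails, then Proposition 3.2(b) gives $f_{i_k}(x^k)\ge f_{i_k}(y)+\delta$ for all $k\le T$. This contradicts Lemma 3.3(a). □

We can now prove the main result.

**Theorem 3.5.** *Let $K\subseteq\mathbb R^n$, $n\ge2$, be nonempty, compact and convex, and suppose that (A1) and (A2) hold. Then Algorithm 4 returns an $\varepsilon$-efficient cover $S$ with at most $(4R)^{m-1}$ points, using*

$$O\big(m^2(4R)^{m-1}B\ln^7R\big)$$

*direction queries. If $\gamma>0$, the Hausdorff distance between $S$ and $E(F,K)$ is at most $\sqrt{8\varepsilon/\gamma}$.*

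*Proof.* Since $D<Q\alpha\le2D$, all the references satisfy the hypothesis of Proposition 3.4. There are $(Q+1)^{m-1}\le(4R)^{m-1}$ tuples, and each needs $O(\ln R)$ runs of Algorithm 3. This gives both counts.

By the choice of $\bar z_i$, the Lipschitz property and Remark 1(ii),

$$f_i(w_i^0)\le\min_Kf_i+2\delta,\qquad|f_i(w_i^q)-f_i(w_i^{q-1})|\le\delta,\qquad f_i(w_i^Q)=\tau_i.\tag{3.6}$$

Fix a tuple and let

$$Y:=\{y\in K:\ f_i(y)\le f_i(w_i^{q_i})-2\delta\ \text{ for all }i<m\}.$$

If $Y\neq\emptyset$, then $Q$ is successful, by (3.6) and Proposition 3.4. We claim that whenever the tuple contributes a point $s$,

$$f_i(s)\le f_i(w_i^{q_i})\quad\forall\,i<m,\qquad f_m(s)\le f_m(y)+\varepsilon\quad\forall\,y\in Y.\tag{3.7}$$

Proposition 3.4 gives the first part, and also $f_m(s)\le f_m(w_m^q)$. If $q=0$, the second part follows from (3.6). Otherwise $q-1$ is unsuccessful, so every $y\in Y$ satisfies

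$$f_m(y)>f_m(w_m^{q-1})-2\delta\ge f_m(s)-3\delta.$$

This proves (3.7).

To verify condition (i) for a cover, let $y\in K$. For $i<m$, take the least $q_i$ with $f_i(w_i^{q_i})\ge f_i(y)+2\delta$. By (3.6), this index exists and $f_i(w_i^{q_i})\le f_i(y)+\varepsilon$. Then $y\in Y$, and (3.7) provides the required point $s$.

To verify condition (ii), suppose that $s\in S$ and $y\in K$ satisfy $f_i(y)<f_i(s)-\varepsilon$ for all $i$. The first part of (3.7) shows that $y$ belongs to the set $Y$ of the tuple that produced $s$. This contradicts the second part.

Finally, let $\gamma>0$. Given $y\in E(F,K)$, take $s$ as in (i). By (2.1),

$$f_i\Big(\frac{s+y}2\Big)\le f_i(y)+\varepsilon-\frac\gamma8\|s-y\|^2\qquad\forall\,i.$$

Efficiency of $y$ forces $\|s-y\|^2\le8\varepsilon/\gamma$. Conversely, given $s\in S$, minimize $\sum_if_i$ over the compact set $\{y\in K:F(y)\le F(s)\}$. This gives an efficient $y$ with $F(y)\le F(s)$. The midpoint of $s$ and $y$ improves on $s$ by at least $\gamma\|s-y\|^2/8$ in every objective. By (ii), again $\|s-y\|^2\le8\varepsilon/\gamma$. □

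**Remark 3.** Proposition 3.4 fails for every method if the sublevel sets may be unbounded. The functions $\max\{x_1,-\kappa x_1\}$ on $\mathbb R^2$, with $\kappa\in\{1/2,2\}$, share a direction oracle. The point $(-1,0)$ is better than the reference $(1,0)$ for one of them and worse for the other.

### 3.3. Optimality of the Complexity Bound

We now let each query $(i,x)$ return the value $f_i(x)$ as well as $u_i(x)$. The *cost* of a run is the number of queries plus the number of returned points. By Theorem 3.5, the cost of Algorithm 4 obeys the same bound as its number of queries.

The proof below uses the resisting oracle technique of Nemirovski and Yudin [14]. Its main point is to place an independent hard problem at each of about $R^{m-1}$ positions on the front.

**Theorem 3.6.** *For each $m\ge2$ there is $c_m>0$ with the following property. Let $\varepsilon\le c_mLD$ and $0\le\gamma\le c_mL/D$, and let $n$ be sufficiently large. Every deterministic method that uses values and directions, and returns an $\varepsilon$-efficient cover for all instances satisfying (A1) and (A2), has worst-case cost at least $c_mR^{m-1}B$.*

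*If also $\varepsilon\le c_m\gamma D^2$, the same bound holds for methods that only guarantee $\operatorname{dist}(y,S)<\frac16\sqrt{\varepsilon/\gamma}$ for all $y\in E(F,K)$.*

*Proof.* We construct instances in which $L$ and $D$ depend only on $m$, for arbitrary $0<\varepsilon\le1/(12m)$ and $0\le\gamma\le1/(12m)$. The general case follows by rescaling the variable and the objectives. Put

$$\mu:=\frac{3\gamma}2,\qquad N:=\Big\lfloor\frac1{12m\varepsilon}\Big\rfloor,\qquad\beta:=\frac1{mN},\qquad M:=\Big\lfloor\min\Big\{\frac1{2\mu\beta},\frac1{\beta^2}\Big\}\Big\rfloor.$$

Then $\mu\le1/(8m)$, $12\varepsilon\le\beta\le24\varepsilon$ and $M\ge1$. Let $\mathcal J$ be the set of $j\in\{0,\dots,N\}^m$ with $\sum_ij_i=N$. Since $|\mathcal J|\ge N^{m-1}/(m-1)!$, it suffices to show that a cost of at most $M|\mathcal J|/2$ is impossible. We take $n\ge mN+2M|\mathcal J|$.

*The instances.* Write $x=(y_1,\dots,y_m,z)$ with $y_i\in\mathbb R^N$. Let $K$ be the ball of radius $\sqrt{m+1}$ centered at $0$. For $0\le s\le N$, let $W(s)\in\mathbb R^N$ be the unit vector whose first $s$ entries equal $N^{-1/2}$ and whose other entries equal $-N^{-1/2}$. For $j\in\mathcal J$ define $P_j:=(W(j_1),\dots,W(j_m),0)$ and

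$$\omega_{ij}(x):=\big\langle W(N)-\tfrac12W(j_i),\,y_i-W(j_i)\big\rangle,\qquad A_{ij}:=\omega_{ij}-\frac1m\sum_{l=1}^m\omega_{lj}.$$

Note that $\sum_iA_{ij}=0$. Given orthonormal vectors $a_{jk}$ in the $z$-space, for $j\in\mathcal J$ and $1\le k\le M$, set $g(t):=\min\{t,t/3\}$ and

$$q_{ijk}(x):=A_{ij}(x)+\langle a_{jk},z\rangle+\mu\|x-P_j\|^2,$$

$$f_i(x):=\max\Big\{\|x\|^2-m-2,\ \max_{j,k}\Big[\frac{j_i}N+g(q_{ijk}(x))\Big]\Big\}.$$

Each $q_{ijk}$ is strongly convex with modulus $2\mu\ge0$, and $g$ increases with slope at least $1/3$. Hence $f_i$ satisfies (2.1) on $\mathbb R^n$ with modulus $2\mu/3=\gamma$. Since $\|\nabla A_{ij}\|\le3$ and $f_i(x)\ge\|x\|^2-m-2$, assumption (A2) holds with $L$ and $D$ depending only on $m$.

The oracle takes the first active piece, in a fixed order, and returns the normalized gradient of its convex quadratic. If this gradient vanishes, then $x$ minimizes $f_i$, and a fixed unit vector is returned. This is a direction oracle.

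*A good point for each $j$.* Let $x_j$ be the point $P_j$ with its $z$-component replaced by $-\beta\sum_ka_{jk}$. Since $M\beta^2\le1$, we have $x_j\in K$. For $j,j'\in\mathcal J$ and $d:=j'-j$, direct computation gives

$$\omega_{ij}(x_{j'})=\frac{2d_i+|d_i|}N,\qquad\|x_{j'}-P_j\|^2=\frac{4\|d\|_1}N+M\beta^2.$$

As $\sum_id_i=0$, it follows that

$$q_{ijk}(x_{j'})=\frac{2d_i+|d_i|}N-\beta(1-4m\mu)\|d\|_1-\beta\mathbf 1_{\{d=0\}}+\mu M\beta^2\le\frac{2d_i+|d_i|}N-\frac\beta2.$$

Here we used $\|d\|_1\ge2$ for $d\ne0$, together with $4m\mu\le1/2$ and $\mu M\beta\le1/2$. Since $g((2d_i+|d_i|)/N)=d_i/N$, and the first piece of $f_i$ is at most $-1$ on $K$, we obtain

$$f_i(x_j)\le\frac{j_i}N-\frac\beta6\qquad\forall\,i,\ \forall\,j\in\mathcal J.\tag{3.8}$$

*The adversary.* The vectors $a_{jk}$ are chosen during the run. At each query, all pieces are evaluated as if the vectors not yet chosen were orthogonal to the query point. If the first active piece involves such a vector, it is now chosen orthogonal to all earlier vectors and to the $z$-components of all queries so far, including the current one. When the method stops or exhausts its budget, the remaining vectors are chosen orthogonal also to all queried and returned points. The dimension permits these choices, and every answer is correct for the final instance.

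Each query fixes at most one vector. If the cost is at most $M|\mathcal J|/2$, there is therefore a $j$ for which at least $M/2$ of the vectors $a_{jk}$ are orthogonal to all returned points.

Let $s$ be a returned point, and choose $i$ with $A_{ij}(s)\ge0$. For those $k$ we have $q_{ijk}(s)\ge0$. By (3.8),

$$f_i(s)\ge\frac{j_i}N\ge f_i(x_j)+2\varepsilon.$$

So condition (i) for a cover fails at $y=x_j$.

For the last assertion we may assume $\varepsilon\le\gamma/8$, so that $M\ge1/(4\mu\beta)$. Take an efficient point $\bar x$, with $z$-component $\bar z$, such that $F(\bar x)\le F(x_j)$. Choose $i$ with $A_{ij}(\bar x)\ge0$. Then (3.8) forces $\langle a_{jk},\bar z\rangle\le-\beta/6$ for every $k$. Hence every returned point $s$ satisfies

$$\|\bar x-s\|^2\ge\frac M2\cdot\frac{\beta^2}{36}\ge\frac\beta{288\mu}\ge\frac\varepsilon{36\gamma}.\qquad\square$$

**Remark 4.** Fix $m$, $L$, $D$ and a modulus $\gamma>0$ in the range of Theorem 3.6. Theorems 3.5 and 3.6 show that the dimension-free deterministic cost of approximating $E(F,K)$ within a small Hausdorff distance $\rho$ is of order $\rho^{-2m}$, up to logarithmic factors. This holds with or without function values.

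## 4. Applications

### 4.1. Quadratic Fractional Programming

The model problem of [12] has objectives that are finite maxima of ratios,

$$f_i(x)=\max_j\frac{\nu_{ij}(x)}{\lambda_{ij}(x)},$$

where each $\nu_{ij}$ is a quadratic with positive definite Hessian and each $\lambda_{ij}$ is affine. Suppose that the numerators are positive on $\mathbb R^n$ and that $0<\lambda_{ij}\le M_2$ on $K$. Set $f_i:=+\infty$ wherever one of its denominators is nonpositive.

For $\tau>0$, the set $\{f_i\le\tau\}=\bigcap_j\{\nu_{ij}\le\tau\lambda_{ij}\}$ is convex and compact, and the denominators are bounded away from zero on it. Thus $f_i$ is quasiconvex and (A2) holds. By [7, Corollary 4.1], (A1) holds with $\gamma$ equal to the least eigenvalue of the Hessians divided by $M_2$.

Directions are explicit. If $f_i(x)$ is finite, normalize

$$\nabla\nu_{ij}(x)-f_i(x)\nabla\lambda_{ij}$$

for an active index $j$. This vector vanishes only at a global minimizer, where any unit vector will do. If $\lambda_{ij}(x)\le0$ for some $j$, normalize $-\nabla\lambda_{ij}$.

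For a fixed problem of this kind, Theorem 3.5 therefore recovers the entire efficient set within distance $\rho$ from a number of directions of order $\rho^{-2m}\ln^7(1/\rho)$.

### 4.2. Ordinal Objectives

Suppose that $m$ agents have convex preferences and report only normals to their preferred sets. Algorithm 4 depends on the agents only through these reports. Its output is therefore an $\varepsilon$-efficient cover *simultaneously* for all $F$ that agree with the reports and satisfy (A1) and (A2) with the given constants.

Let $\Psi:\mathbb R^m\to\mathbb R$ be nondecreasing and $1$-Lipschitz for the maximum norm. For every such $F$, condition (i) gives

$$\min_{s\in S}\Psi(F(s))\le\min_{x\in K}\Psi(F(x))+\varepsilon.$$

So one list, computed before the numerical scales or the welfare criterion are chosen, contains a nearly global optimum for each of them. This includes weighted averages of the objectives, which need not be quasiconvex.

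## 5. Conclusions

For Lipschitz quasiconvex objectives with bounded sublevel sets, subgradient directions available on the whole space suffice to approximate the entire Pareto front. For a fixed number of objectives, and in the high-dimensional regime of Theorem 3.6, exact function values can lower the deterministic worst-case cost by at most a polylogarithmic factor. Strong quasiconvexity lowers the optimal exponent from $m+1$ to $m$.

Our comparisons may leave $K$, so the optimal cost when directions are available only at feasible points is not determined here. We also leave open the randomized complexity, the complexity in fixed dimension, and whether the logarithmic factors can be removed.
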